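# On the best possible accuracy of elitist smoothed penalty algorithms for global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the best worst-case accuracy of the coercive smoothed penalty framework of Rocha, Costa and Fernandes when its subproblems are treated by a population with elitist one-to-one selection. In our model, trial points and penalty parameters may depend arbitrarily on past acceptances, rejections and accepted values, but the values of rejected points are discarded. Consider feasible problems on the unit cube with $n$ variables, $p\ge1$ inequality constraints and $r\ge2$ bounded derivatives. No constraint qualification is assumed. We prove that the smallest error in optimality and feasibility that $m\ge2$ points and $T\ge m$ evaluations can guarantee, with probability $1/2$, has order
$$R^{-r/n}(R/T)^{2/(n+q)},\qquad R=\min\{m^2,\sqrt{mT}\},\quad q=\min\{n,p\}.$$
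With constant parameters, the coercive penalty attains this order up to a factor $\log T$. For one constraint and fixed $m$, this gives $T^{-2/(n+1)}\log T$, whereas the non-coercive logarithmic penalty with monotone geometric updates cannot beat the order $T^{-1/n}$.

**Keywords** Global optimization · Penalty function · Elitist selection · Lower bounds · Patience sorting

## 1 Introduction

This paper concerns the limits of population-based penalty methods for the problem
$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g_k(x)\le0,\ k=1,\dots,p, \tag{1}$$
where $\Omega=[0,1]^n$ and the functions, possibly nonconvex, are available only through evaluations.

Building on [2,3], Rocha, Costa and Fernandes [1] replace (1) by bound constrained subproblems defined by a coercive smoothed penalty. They show that approximate global minimizers of the subproblems accumulate at $\varepsilon$-global minimizers of (1). They then analyze the artificial fish swarm (AFS) algorithm as a subproblem solver, using the Markov chain argument of [4]. That argument has two ingredients: a movement that reaches near-optimal points with probability bounded from zero, and a selection in which each trial point replaces its own parent exactly when it is not worse. Differential evolution [5] uses the same type of selection.

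We ask what accuracy can be reached if this selection is kept while the movement and the penalty parameters are chosen in the best possible way. For $m$ points and $T$ evaluations, put
$$R=\min\{m^2,\sqrt{mT}\},\qquad q=\min\{n,p\},\qquad \mathcal E=R^{-r/n}(R/T)^{2/(n+q)}. \tag{2}$$
For data with $r\ge2$ bounded derivatives, and methods that discard the values of rejected points (Definition 1), we obtain three results.

- No method guarantees an error of smaller order than $\mathcal E$ (Theorem 1). For fixed $m$, neither the movement, the penalty updates nor additional smoothness can improve on $T^{-2/(n+q)}$.
- The coercive penalty attains $\mathcal E$ for all $2\le m\le T$, and loses at most a factor $\log T$ if its parameters are constant (Theorem 2). The method stores accepted values, and only evaluations are counted as cost.
- With one constraint, $n\ge2$ and monotone geometric updates, the non-coercive penalty used in [3] falls short of $\mathcal E$ by a power of $T/R$ (Theorem 3).

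When all computed values may be used, the optimal order is $T^{-r/n}$, by interpolation and the classical hidden-bump argument [6,7]. See [8] for recent minimax results, which also leave the selection unrestricted. Pure random search has order $T^{-2/n}$ at a nondegenerate unconstrained minimum [9].

The closest work on selection is by Doerr and Lengler [10,11]. They introduce elitist black-box models on bit strings, show that local optima can make elitism exponentially costly, and obtain lower bounds by granting the algorithm extra memory. We follow that approach. Their population, however, keeps the best points overall. Under one-to-one selection, poor points may survive and serve as probes, and the quantity $R$ measures how much these probes can learn. We know of no earlier bound for smooth global optimization that is sharp jointly in population size and number of evaluations.

Section 2 sets up the model and proves the lower bound. Section 3 attains it by combining patience sorting [12,13] with the Yomdin–Gromov lemma [14]. Section 4 treats the non-coercive penalty, and Section 5 contains the conclusions.

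## 2 Elitist Penalty Methods

Fix integers $n,p\ge1$ and $r\ge2$. Throughout, $c$ and $C$, with or without indices, are positive constants depending only on $n,p,r$.

Let $\mathscr C$ be the class of feasible problems (1) in which $f,g_k\in C^r(\Omega)$ have all partial derivatives of orders $0,\dots,r$ bounded by one in absolute value. With $f^*$ the optimal value, define
$$v(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad \operatorname{err}(x)=\max\{f(x)-f^*,v(x)\}.$$
This error combines the two quantities in the stopping test of [1]. For $\tau\ge1$ and $0<\mu\le1$, the penalty function is
$$\phi(x)=f(x)+\sum_{k=1}^p\psi(g_k(x)),\qquad \psi(t)=\tau\mu P(t/\mu),$$
where $P$ is either the coercive function of [1] or its non-coercive predecessor:
$$P_{\rm c}(t)=\begin{cases}1+\tanh t,&t\le0,\\ 1+\sinh t,&t>0,\end{cases}\qquad P_{\log}(t)=\log(1+e^t).$$
Both are positive, strictly increasing and convex, with $P'(0)\ge1/2$. Hence
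$$\psi(b)-\psi(a)\ge\tau(b-a)/2\qquad(0\le a\le b). \tag{3}$$

**Definition 1** (Elitist method) Let $2\le m\le T$. An *elitist $(m,T)$-method* has $m$ slots, initially empty, and performs at most $T$ steps. In each step it chooses a slot $j$, a trial point $y\in\Omega$ and parameters $\tau,\mu$.

- If the slot is empty, or its member $x_j$ satisfies $\phi(y)\le\phi(x_j)$, then $y$ becomes its member and $f(y),g_1(y),\dots,g_p(y)$ are disclosed.
- Otherwise, only the rejection is disclosed.

All choices, and the output $\hat x\in\Omega$, are measurable functions of a random seed and of everything disclosed earlier. The method *guarantees error $\varepsilon$* if $\mathbf P[\operatorname{err}(\hat x)\le\varepsilon]\ge1/2$ for every problem in $\mathscr C$.

Note that $m\le R\le T$. The definition includes every movement kernel that depends on the current points and their values, with $t$ iterations corresponding to $T=m(t+1)$. It also includes the outer iterations of the penalty algorithm. A point that is reinitialized counts as an additional slot. Auxiliary comparisons are discussed in Remark 1.

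### 2.1 Testing hidden heights

We begin with a discrete game. Let $L=2m$. There are $K$ cells with independent hidden heights $H_i$, where
$$\mathbf P[H_i=h]=\frac1{2L}\quad(h=1,\dots,L),\qquad \mathbf P[H_i=L+1]=\frac12.$$
A cell of height $L+1$ is *tall*. Each of $m$ slots has a level in $\{0,\dots,L\}$, which never increases.

A *test* of cell $i$ by a slot at level $b$ discloses $\min\{H_i,b+1\}$ and leaves the slot at a level at most $H_i$. At most $T$ tests are made. The choice of tests and the levels are determined by what has been disclosed so far. A tall cell is *exposed* if it is ever tested at level $L$.

**Lemma 1** *The expected number of exposed cells is at most $8R$.*

*Proof* We charge tests for their expected loss of level, in the spirit of bounds for online selection of monotone subsequences [15].

Consider a test of cell $i$ at level $b$. Let $a$ be the largest level at which this cell was tested before, or zero if there is none. Call the test *informative* if $H_i>a$ and $d=b-a>0$. This is known before the test is made.

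For an informative test, the law of $H_i$ given the past is its original law conditioned on $H_i>a$. The expected loss of level is therefore at least
$$\frac1{2L}\sum_{h=a+1}^b(b-h)=\frac{d(d-1)}{4L}.$$
The total loss is at most $mL$. Summing over informative tests gives
$$\mathbf E\sum d(d-1)\le4mL^2.$$

Suppose that an exposed cell $i$ receives $t_i$ informative tests. Their increments $d$ add up to $L$. Since levels never increase, each slot makes at most one of these tests, so $t_i\le m=L/2$. The cell thus contributes at least $L^2/t_i-L\ge L^2/(2t_i)$ to the sum. Consequently,
$$Y=\sum_{i\text{ exposed}}1/t_i\quad\text{satisfies}\quad \mathbf EY\le8m.$$
The number $Z$ of exposed cells obeys $Z\le mY$. By the Cauchy–Schwarz inequality and $\sum t_i\le T$, it also obeys $Z^2\le TY$. Hence $\mathbf EZ\le\min\{8m^2,\sqrt{8mT}\}$. □

### 2.2 Terraced problems

A height cannot be hidden as the amplitude of a smooth bump, because one accepted value on its flank would reveal it. We use terraces instead.

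Let $\ell=\lceil(512R)^{1/n}\rceil$ and divide $\Omega$ into $K=\ell^n$ equal cubes, the cells. Each cell carries a rescaled coordinate $z\in[-9,9]^n$. For $0<a<b$, fix a smooth function $\chi_{a,b}:\mathbb R^n\to[0,1]$ equal to one for $|z|\le a$ and to zero for $|z|\ge b$. For $a\in\{3,7\}$ and $1\le H\le L+1$, put
$$B_a(z;H)=\sum_{h=1}^H\chi_{a_h,a_{h-1}}(z),\qquad a_h=a+1-\frac h{L+1}.$$
This function equals $H$ for $|z|\le a$ and vanishes for $|z|\ge a+1$. Wherever one term is positive, all earlier terms equal one. Thus
$$B_a(z;H)=\min\{H,B_a(z;L+1)\}. \tag{4}$$

**Lemma 2** *Let $w:\Omega\to[0,\infty)$ equal $B_a(z;H_i)$ on a fixed subset $A_i$ of each cell $i$, and not depend on the heights elsewhere. Consider a problem in which $f(y)$ and $g_k(y)$ are fixed functions of $y$ and $w(y)$. Assume that, at every step of a deterministic elitist method,*
$$\phi(y)\le\phi(x)\iff w(y)\le w(x)\qquad\text{whenever }\min\{w(x),w(y)\}\le L. \tag{5}$$
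*Give slot $j$ the level $\min\{L,\lceil w(x_j)\rceil\}$, or $L$ if it is empty. Then the run obeys the rules of the game, with each trial in $A_i$ a test of cell $i$. The same holds if the run starts from a population whose values of $w$ are known.*

*Proof* By (5), levels never increase. If $y\in A_i$ and $H_i\le L$, then (5) also gives $w(x_j)\le w(y)\le H_i$ after the step, as a test requires.

We check by induction that the disclosures of the game determine the outcome of each step and the values $w(x_j)$. This is clear for a trial outside all the $A_i$. Let $y\in A_i$ be offered to a slot at level $b$.

If $b=L$ or $H_i\le b$, the test discloses $H_i$, and hence $w(y)$. Otherwise $w(x_j)\le b<H_i$. By (4) and (5), the trial is then accepted exactly when $B_a(z;L+1)\le w(x_j)$, and in that case $w(y)=B_a(z;L+1)$. □

In the constructions of Sections 2.3 and 4, terms of amplitude $O(\Delta)$ have fixed smooth profiles in $z$, where $\Delta=c_0\ell^{-r}\ge cR^{-r/n}$. The terraces are multiplied by a number $\sigma>0$, which is chosen last. Taking $c_0$ and $\sigma$ small ensures the derivative bounds of $\mathscr C$. We write $\bar\sigma=(L+1)\sigma$ and $\chi=\chi_{1/2,1}$.

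### 2.3 Lower bound for the penalty algorithm

**Theorem 1** *Let $P$ be $P_{\rm c}$ or $P_{\log}$. For every elitist $(m,T)$-method there is a problem in $\mathscr C$ on which*
$$\mathbf P[\operatorname{err}(\hat x)\ge c\,\mathcal E]\ge3/4.$$
*The problem has $C^\infty$ data and a unique global minimizer, at which the active gradients are independent, the multipliers are positive and the Hessian of the Lagrangian is positive definite.*

*Proof* Define a random *reference problem* by
$$f=\sigma B_3(z;H_i)\ \text{ on cell }i,\qquad g_k\equiv-\Delta.$$
For each fixed seed, Lemma 2 applies with $w=f/\sigma$ and $A_i$ the whole cell. By Lemma 1, at most $8R$ cells are exposed on average.

Independently, choose a uniform cell $I$ and a uniform point $\omega$ in the unit ball. On cell $I$, put $\zeta=z-\omega$. For $0<\eta\le1/8$, the *modified problem* is given on this cell by
$$\tilde f=f+\Delta\chi(\zeta)\Big(n|\zeta|^2-\frac14\sum_{k\le q}\zeta_k-\eta\Big),\qquad \tilde g_k=-\Delta+\Delta\chi(\zeta)(1+\zeta_k)\quad(k\le q).$$
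Everything else is unchanged. The modification is confined to $|\zeta|<1$, where $w=H_I$. Let $W$ be the subset of cell $I$ defined by
$$n|\zeta|^2+\frac14\sum_{k\le q}|\zeta_k|<\eta.$$

We claim that
$$\tilde f(y)+\frac12\sum_k\max\{0,\tilde g_k(y)\}\ge f(y)\ge0\qquad(y\notin W). \tag{6}$$
For $|\zeta|\le1/2$, this follows from $\tilde g_k=\Delta\zeta_k$ for $k\le q$. For $|\zeta|\ge1/2$, it follows from $n|\zeta|^2-n|\zeta|/4\ge1/8\ge\eta$. Since $\tilde g_k\ge g_k$, inequalities (3) and (6) give
$$\tilde\phi(y)\ge\phi(y)\qquad\text{for all }y\notin W\text{ and all }\tau,\mu. \tag{7}$$

Take $\bar\sigma\le\Delta\eta/2$. The point $\zeta=0$ is the unique global minimizer of the modified problem. It has the stated regularity, with multipliers $1/4$, and its value is at most $-\Delta\eta/2$. By (6),
$$\operatorname{err}(y)\ge\Delta\eta/(p+2)\qquad(y\notin W). \tag{8}$$

On $W$ we have $|\zeta_k|<4\eta$ for $k\le q$ and $|\zeta_k|<\sqrt\eta$ for the other coordinates. A fixed point therefore belongs to $W$ with probability at most $C\eta^{(n+q)/2}/K$.

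Call the reference run *bad* if it exposes $I$, or if one of its trials or its output lies in $W$. This run is independent of $(I,\omega)$, so
$$\mathbf P[\text{bad}]\le\frac{8R+C(T+1)\eta^{(n+q)/2}}K\le\frac18$$
for $\eta=c(R/T)^{2/(n+q)}$ with $c$ small. Conditionally on $I$ being tall, the probability is at most $1/4$.

Suppose that $I$ is tall and the run is not bad. Every trial in the modified region is then offered to a slot of level below $L$ and is rejected. In particular, no member ever lies in that region. By (7) and induction on the steps, the run on the modified problem is identical to the reference run. Its output lies outside $W$, so (8) applies. Since $\Delta\eta\ge c\mathcal E$, averaging over the modified problems yields one with the asserted property. □

*Remark 1* Some AFS movements compare an auxiliary point, such as a centroid, with a member, without moving there. Suppose that the first $m$ steps fill the population, and that afterwards the method may decline an accepted point once its values are disclosed. Then the lower bound $c\,m^{-r/n}T^{-2/(n+q)}$ still holds, where $T$ counts all comparisons.

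To see this, construct the cells with $m$ in place of $R$. For $f\equiv0$ and $g_k\equiv-\Delta$, some cell $I$ is avoided by the initial population with probability at least $7/8$. Take the reference objective $\sigma\chi_{3,4}(z)$ on $I$ and zero elsewhere. On that event all members keep $f=0$, so all points of $I$ with $|z|\le3$ are rejected. The proof above now applies with this fixed $I$ and $\eta=cT^{-2/(n+q)}$.

## 3 Solving the bound constrained subproblems

We now attain the bound of Theorem 1. Part of the population discloses the data on a grid of order $R$ points. One further slot then receives random trials guided by the interpolating polynomials.

### 3.1 Auxiliary results

The first lemma uses patience sorting and the standard first-moment bound for increasing subsequences [12,13].

**Lemma 3** *With $\tau,\mu$ fixed, the values at any $S\le10^{-6}R$ prescribed points can be disclosed, with probability at least $0.9$, using at most $m/2$ slots and $T/2$ steps.*

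*Proof* Assume $S\ge1$ and put $b=\lceil200S/m\rceil$. Either $b=1$ or $b\le400S/m$. Since $S\le10^{-6}m^2$, we have $b\le\sqrt S$ in both cases.

Split the points into at most $2S/b^2$ batches of at most $b^2$ points, and process each batch in random order. Offer each point to the slots already opened by its batch, in order of opening, until one accepts it. If none does, place it in an empty slot.

A point that reaches the $j$th slot of its batch, $j\ge2$, is strictly worse than the earlier point then held by slot $j-1$. Thus opening $j$ slots requires a strictly increasing subsequence of $j$ penalty values. Its probability is at most
$$\binom{b^2}{j}\frac1{j!}\le(eb/j)^{2j}\le2^{-j}\qquad(j\ge4b).$$
On average, a batch therefore uses at most $4b$ slots and $4b^3$ steps. The expected totals are at most $8S/b\le m/25$ slots and $8Sb\le8S+1600S^2/m\le T/100$ steps. Markov's inequality completes the proof. □

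Let $U\in[0,1]^n$ have coordinates $(1+\cos\Theta_i)/2$, with $\Theta$ uniform on $[0,2\pi]^n$. This familiar Chebyshev substitution removes the boundary of the cube.

**Lemma 4** *Let $G_0,\dots,G_p:[0,1]^n\to\mathbb R$ have gradients that are bounded by $C$ and $C$-Lipschitz, and put $M=\max_kG_k$. There are $c,C_0$ such that, for $0<\delta\le1$,*
$$\mathbf P[M(U)\le\min M+C_0\delta^2]\ge c\,\delta^{n+q}.$$

*Proof* Regard the $G_k$ as periodic functions of $\theta\in\mathbb R^n$, and let $\theta^*$ minimize $M$. The $p+1$ gradients at $\theta^*$ are linearly dependent, since otherwise some direction would decrease all the $G_k$. Their span $V$ thus has dimension at most $q$.

If $|\theta-\theta^*|\le\delta$ and the projection of $\theta-\theta^*$ on $V$ has length at most $\delta^2$, Taylor's formula gives $G_k(\theta)\le G_k(\theta^*)+C_0\delta^2$ for all $k$. These points occupy a volume of at least $c\delta^{n+\dim V}$. □

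We also use the Yomdin–Gromov lemma in the cellular form of Binyamini and Novikov.

**Lemma 5** ([14]) *Let $X\subset[-b,b]^N$ be a compact semialgebraic set of dimension at most $n$. Then $X$ is the union of the images of at most $A$ maps $[0,1]^n\to X$, called charts, whose derivatives are bounded by $A$ and $A$-Lipschitz. The first component of each chart is a nondecreasing function of the first variable alone. The number $A$ depends only on $b,N,n$ and the number and degrees of the polynomials defining $X$.*

This is the cellular $C^2$ parametrization, with dummy variables added where necessary and each chart extended continuously to the closed cube. The property of the first component is part of the definition of a cellular map.

### 3.2 The algorithm and its accuracy

In this subsection we divide $\Omega$ into $\ell^n$ equal cells, where $\ell=\max\{1,\lfloor c_1R^{1/n}\rfloor\}$. Each cell has a rescaled coordinate $\xi\in[0,1]^n$. Write $g_0=f$.

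Let $Q_k$ be the polynomial of degree less than $r$ in each variable that interpolates $g_k$ on a regular grid of $r^n$ points in the cell. For small $c_1$, Lemma 3 applies to the union of these grids. If $c_1R^{1/n}<1$, we omit the grid and set $Q_k=0$.

Interpolation reproduces the Taylor polynomial of degree $r-1$, whose remainder has $C^2$ norm $O(\ell^{-r})$ in $\xi$. In either case, therefore,
$$g_k=Q_k+\Delta h_k,\qquad \|h_k\|_{C^2}\le1\qquad(k=0,\dots,p), \tag{9}$$
where now $\Delta=C\ell^{-r}$, with $C$ independent of $c_1$.

For $k\ge1$, put $\bar Q_k=\max\{Q_k/\Delta,-1\}$. For each cell and each $F\in\mathbb R$, define
$$\begin{aligned}
\Xi&=\{\xi\in[0,1]^n:Q_k(\xi)\le\Delta,\ k=1,\dots,p\},\\
X&=\{(Q_0,\xi,\bar Q_1,\dots,\bar Q_p):\xi\in\Xi\},\\
X_F&=\{((Q_0-F)/\Delta,\xi,\bar Q_1,\dots,\bar Q_p):\xi\in\Xi,\ |Q_0-F|\le6p\Delta\}.
\end{aligned}$$
Lemma 5 applies to $X$ and $X_F$ with constants depending only on $n,p,r$. Over all cells, each family has at most $C\ell^n$ charts.

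For a chart with variable $u$, let $x(u)\in\Omega$ be the point given by its $\xi$ component. Along the chart, set $G_k(u)=\bar Q_k+h_k$ for $k\ge1$. These functions satisfy the assumptions of Lemma 4. By (9), $\Xi$ contains all feasible points of the cell, and
$$g_k(x(u))\le\Delta G_k(u),\qquad G_k(u)\le0\ \text{ if }x(u)\text{ is feasible}. \tag{10}$$

Finally, set
$$\delta=(C_1\ell^n/T)^{1/(n+q)},\qquad \varepsilon=C_2\Delta\delta^2.$$
The constants $C_1,C_2$ are chosen large, and then $c_1$ small. With these choices, $c\mathcal E\le\varepsilon\le C\mathcal E$.

**Algorithm 3.1** Elitist penalty algorithm, with $P=P_{\rm c}$, $\tau=1$ and $\mu=\varepsilon$

1. Disclose the grid values by Lemma 3, stopping with an arbitrary output if this fails. Compute the $Q_k$ and reserve one empty slot.
2. Repeat $\lfloor T/8\rfloor$ times: choose uniformly a chart of one of the sets $X$, draw $U$, replace $U_1$ by $\max\{0,U_1-C_0\delta^2\}$, and offer $x(U)$ to the reserved slot.
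3. Let $F$ be the penalty value of the member of that slot.
4. If some $X_F$ is nonempty, repeat $\lfloor T/8\rfloor$ times: choose uniformly a chart of one of the sets $X_F$, draw $U$, and offer $x(U)$ to the reserved slot.
5. Return the member of the reserved slot.

Two rounds are used because, without a constraint qualification, (9) need not determine $f^*$ within $O(\Delta)$.

**Theorem 2** *Let $P=P_{\rm c}$ and $2\le m\le T$.*

*(a) An elitist $(m,T)$-method with constant $\tau,\mu$ guarantees error $C\mathcal E\log T$.*

*(b) An elitist $(m,T)$-method that may both decrease and increase $\mu$ guarantees error $C\mathcal E$.*

*Proof* Every point has error at most two. We may thus assume that $T$ exceeds a large constant and that $\varepsilon\le1$. Since $\ell^n/T\le\max\{c_1^n,1/T\}$, we may also arrange that $\delta\le1$ and $\varepsilon\le\Delta$.

Write $\phi_\varepsilon$ for the penalty function with $\tau=1$ and $\mu=\varepsilon$. Then $f\le\phi_\varepsilon$, and
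$$\phi_\varepsilon(y)\le f(y)+3p\varepsilon\qquad\text{if }v(y)\le\varepsilon. \tag{11}$$

(a) Assume that Step 1 succeeds, and let $x^*$ solve (1). In some chart of Step 2, $x^*=x(u^*)$. Apply Lemma 4 with $G_0(u)=u_1-u_1^*$. By (10), $\min M\le0$.

When $M(U)\le C_0\delta^2$, the shifted first coordinate is at most $u_1^*$, so the trial point $y$ satisfies $Q_0(y)\le Q_0(x^*)$. The shift changes each $G_k$ by $O(\delta^2)$. For large $C_2$, relations (9) and (10) give
$$f(y)\le f^*+2\Delta,\qquad v(y)\le\varepsilon.$$
Each trial has these properties with probability at least $c\delta^{n+q}/\ell^n=cC_1/T$. For large $C_1$, some trial has them with probability at least $0.9$. Selection and (11) then give $F\le f^*+5p\Delta$.

If $F\le f^*$, the output satisfies $\phi_\varepsilon(\hat x)\le f^*$. Otherwise $|Q_0(x^*)-F|\le6p\Delta$, so $x^*$ is represented in a chart of Step 4. In that chart take $G_0=(f-f^*)/\Delta$. This differs by a constant from $(Q_0-F)/\Delta+h_0$, so Lemma 4 applies again. With probability at least $0.9$, some trial of Step 4 has error at most $\varepsilon$.

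Altogether, with probability at least $0.7$,
$$\phi_\varepsilon(\hat x)\le f^*+4p\varepsilon. \tag{12}$$
This implies $f(\hat x)\le f^*+4p\varepsilon$ and $\varepsilon\sinh(v(\hat x)/\varepsilon)\le2+4p$. Hence $v(\hat x)\le C\varepsilon\log(2/\varepsilon)$. Since $\mathcal E\ge T^{-r/n}$, part (a) follows.

(b) We change only the way trials are offered in Steps 2 and 4. While the member has $v>2\varepsilon$, use a value of $\mu$ such that
$$\mu\sinh(2\varepsilon/\mu)>2+p\mu(1+\sinh(\varepsilon/\mu)).$$
Every trial with $v\le\varepsilon$ is then accepted.

Once the member $x$ has $v(x)\le2\varepsilon$, use $\mu=\varepsilon$. If a point $y$ with $v(y)>2\varepsilon$ is accepted, undo the move by offering $x$ again with a sufficiently small $\mu$. Such a value exists because $v(y)>v(x)$ implies $\phi(y)-\phi(x)\to+\infty$ as $\mu\to0$, and it can be found from the disclosed values. Each trial now costs at most two steps, so the total remains at most $T$.

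After any trial $y$ with $v(y)\le\varepsilon$, all subsequent members, apart from those immediately undone, satisfy $v\le2\varepsilon$ and $\phi_\varepsilon\le\phi_\varepsilon(y)$. With $F$ computed from $\phi_\varepsilon$, the proof of (12) is unchanged. In addition $v(\hat x)\le2\varepsilon$, so $\operatorname{err}(\hat x)\le4p\varepsilon$. □

*Remark 2* For fixed $m$, part (a) needs no memory. Take independent copies of $U$ as trials, with $\tau=1$ and $\mu=T^{-2/(n+q)}$. Lemma 4, applied to $f-f^*,g_1,\dots,g_p$, gives $\phi\le f^*+C\mu$ at the best member with probability at least $1/2$. Thus a homogeneous Markov chain of the kind studied in [1] guarantees error $CT^{-2/(n+q)}\log T$.

## 4 Comparison with the non-coercive penalty

We say that a method has *geometric updates* if it starts from fixed parameters and changes them only by multiplying $\tau$ by $\gamma_\tau>1$ or $\mu$ by $\gamma_\mu\in(0,1)$. The initial values and the factors may depend on $m$ and $T$, and the times of the updates may be adaptive. This includes the rule in [1] and the constant parameters of Theorem 2(a).

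**Theorem 3** *Let $p=1$ and $P=P_{\log}$. For every elitist $(m,T)$-method with geometric updates, there is a problem in $\mathscr C$ on which*
$$\mathbf P\big[\operatorname{err}(\hat x)\ge cR^{-r/n}(R/T)^{1/n}\big]\ge3/4.$$

*Proof* We use the notation of Section 2.2, with two nested sets of terraces. The outer set hides the solution while the penalty is weak, and the inner set hides it afterwards.

Let $s=\Delta\eta$, with $0<\eta\le1/8$, and put $\kappa=\psi(s)-\psi(0)$. By convexity, $\kappa$ never decreases during a run. Moreover,
$$\tau s/2\le\kappa\le\tau s. \tag{13}$$
The possible values of $\kappa$ in $[0,3\Delta]$ therefore lie in finitely many convergent sequences, one for each value of $\tau$. Choose $D\in[\Delta,2\Delta]$ at a distance $\rho>0$ from all possible values. Call a step *early* if $\kappa<D$, and *late* otherwise. Put $F=D+\bar\sigma$, with $\sigma$ so small that
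$$\bar\sigma\le\Delta\eta^2,\qquad (D+\rho)(1-\bar\sigma/s)>F. \tag{14}$$

Take two independent families of heights $H_i,H_i'$. On a cell with $H_i\le L$, the reference problem is $f=\sigma B_7(z;H_i)$, $g=s$. On a cell with $H_i=L+1$, it is
$$f=\sigma B_7(z;L+1)+D\chi_{6,7}(z),\qquad g=s(1-\chi_{5,6}(z))+\sigma B_3(z;H_i').$$
Thus $f\ge0$, $0\le g\le s$, and $f=F$ wherever $g<s$. Fix the seed.

*Early steps.* Fix $H'$ and take $w=B_7(z;H_i)$ on each cell. Since $\kappa<D$, we have $\phi\ge\sigma w+\psi(s)$ everywhere, with equality where $w\le L$. Hence (5) holds, and the early steps expose at most $8R$ cells on average.

Changing $H_i'$ in unexposed cells does not change the early steps, because all affected trials are rejected. Conditionally on $H$, on the set of exposed cells and on their heights $H_i'$, the other $H_i'$ are therefore independent with their original law.

*Late steps.* Under this conditioning, take $w=g/\sigma$. Let $A_i=\{|z|\le5\}$ in the unexposed cells with $H_i=L+1$, and let $A_i$ be empty otherwise. Points with $g<s$ are ordered by $w$. By convexity and (14), a point with $w\le L$ has
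$$\phi\le F+\psi(0)+\kappa\bar\sigma/s<\psi(s),$$
so it is strictly better than every point with $g=s$. Thus (5) holds again. The late steps expose at most $8R$ cells on average in the game with heights $H'$.

*The modified problem.* Choose $I$ and $\omega$ as in Theorem 1, and put $\zeta=z-\omega$ on cell $I$. Call the reference run *bad* if it exposes $I$ in either game, has a trial with $|\zeta|<3\eta$, or has its output in cell $I$. For $\eta=c(R/T)^{1/n}$ with $c$ small,
$$\mathbf P[\text{bad}]\le(16R+CT\eta^n+1)/K\le1/16.$$
Condition on $H_I=H_I'=L+1$, an event of probability $1/4$. The run is then bad with probability at most $1/4$.

On $|\zeta|<1$, where $f=F$ and $g=\bar\sigma$, replace the data by
$$\tilde f=F-s\chi(2\zeta),\qquad \tilde g=(1-\chi(\zeta))\bar\sigma+\chi(\zeta)\Delta|\zeta|^2.$$
The point $\zeta=0$ is feasible with value $F-s$. Every point outside cell $I$ has $g=s$ or $f=F$, and hence error at least $s$.

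In a reference run that is not bad, every trial in the modified region is offered to a slot of level below $L$ and is rejected. We check that it is still rejected after the modification.

(i) If $|\zeta|\ge1/2$, then $\tilde f=f$ and $\tilde g\ge g$, so $\tilde\phi\ge\phi$.

(ii) If $3\eta\le|\zeta|<1/2$ and $\kappa\ge\Delta/2$, then $\tau\ge1/(2\eta)$ by (13). By (3) and (14),
$$\tilde\phi-\phi\ge-s+\frac{9\Delta\eta^2-\Delta\eta^2}{4\eta}>0.$$

(iii) If $\kappa<\Delta/2$, the step is early and $\tilde\phi\ge F-s+\psi(0)>\bar\sigma+\psi(s)$. This exceeds the value of every member of level below $L$.

The two runs therefore coincide, and the output has error at least $s=\Delta\eta$. Averaging over the modified problems completes the proof. □

## 5 Conclusions

For problems in $\mathscr C$ and the methods of Definition 1, the best error that the coercive smoothed penalty can guarantee has order
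$$(mT)^{-r/(2n)}(m/T)^{1/(n+q)}\quad(m\le T\le m^3),\qquad m^{-2r/n}(m^2/T)^{2/(n+q)}\quad(T\ge m^3).$$
Smoothness beyond the second derivative thus helps only through $R$, which stops growing after about $m^2$ iterations. The unrestricted order $T^{-r/n}$ requires a population proportional to $T$.

The results also give a quantitative reason for the coercive penalty proposed in [1]. With one constraint, fixed $m$ and geometric updates, it achieves $T^{-2/(n+1)}\log T$, while its non-coercive predecessor cannot beat $T^{-1/n}$. For $n\ge2$ the gap is polynomial. The example behind it has a vanishing constraint gradient at the solution, which [1] allows.

The lower bounds apply in particular to memoryless movement kernels. Remark 2 matches Theorem 1 with such a kernel, up to a logarithm, for fixed $m$. Whether the optimal dependence on $m$ can also be reached without storing accepted values is not settled here.
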